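\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\calm}{\mathcal M}
\newcommand{\calu}{\mathcal U}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Dominated control systems and stationary HJB equations\\ in infinite dimensions: a Gramian condition in place of smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

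\begin{abstract}
We consider linear stochastic evolution equations with additive noise and bounded controls, which may act through an unbounded operator. We prove that the laws of the state at a fixed time, under all adapted controls in a ball, are dominated by a single measure if and only if a weighted control Gramian is bounded by the noise Gramian. This condition is implied by the structure condition of the backward SDE approach and by the lifted partial smoothing hypothesis. It also holds for systems that satisfy neither, such as a beam with white noise and a point actuator. Under this condition, for every positive discount and all bounded Borel costs, the value function is the unique mild solution of the stationary Hamilton--Jacobi--Bellman (HJB) equation, with the gradient defined outside a set of zero potential. Every bounded Borel feedback gives a weakly well-posed closed loop equation, and every Borel minimizer of the Hamiltonian gives an optimal feedback. For the one-dimensional heat equation with white noise and scalar control, the condition is also necessary for these conclusions.
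\end{abstract}

\tableofcontents

\section{Introduction}

To construct an optimal feedback for the equation
\begin{equation}\label{eq:state}
dX_t=(AX_t+Bu_t)\,dt+G\,dW_t
\end{equation}
in a Hilbert space, one needs the derivative of the value function in the directions of $B$. Two hypotheses on the noise are commonly used to obtain it, see \cite[Chapters 4--6]{FGS}. The first is the \emph{structure condition} $\Ima B\subseteq\Ima G$. It gives access to Girsanov's theorem, to backward SDEs \cite{FT} and to $L^2$ methods \cite{GG}. The second is \emph{partial smoothing}: if $Q_t$ is the covariance of the uncontrolled state, one asks that
\begin{equation}\label{eq:smoothing}
\|Q_t^{-1/2}e^{tA}B\|\le Ct^{-\gamma},\qquad 0<t\le1,\quad\text{for some }\gamma<1 .
\end{equation}
Gozzi and Masiero introduced it for projections of the state \cite{GM1,GM2}, and then for a lifting of the state to a space of trajectories \cite{GM3}. Under the lifted hypothesis Bolli and Gozzi \cite{BG} solved the stationary HJB equation for large discount. Bolli and Fuchs \cite{BF} removed the restriction on the discount for concave Hamiltonians.

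\medskip

Both hypotheses say that the noise is strong enough to hide the action of the control. We determine exactly when this happens for the state at a fixed time. The answer is the following \emph{Gramian condition}: for some $T>0$ and some positive $m\in L^1(0,T)$,
\begin{equation}\label{eq:intro}
\int_0^\tau e^{sA}BB^*e^{sA^*}\,\frac{ds}{m(s)}\le Q_\tau\qquad\text{for all }\tau\le T .
\end{equation}
Our results hold for an arbitrary strongly continuous semigroup, trace class $Q_t$ and bounded controls.
\begin{itemize}
\item Condition \eqref{eq:intro} holds \emph{if and only if} the laws of $X_t$ under all adapted controls with $|u|\le1$ are absolutely continuous with respect to one measure. It is also equivalent to continuity of the optimal value under bounded pointwise convergence of a terminal cost (Theorem \ref{th:main}).
\item Under \eqref{eq:intro}, the stationary HJB equation with bounded Borel data and a Lipschitz Hamiltonian has a unique mild solution for every positive discount (Theorem \ref{th:hjb}). For control problems this solution is the value function (Theorem \ref{th:ver}).
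\item Under \eqref{eq:intro}, the closed loop equation has a weak solution, unique in law, for every bounded Borel feedback. An optimal feedback exists whenever the Hamiltonian has a Borel minimizer (Theorem \ref{th:loop}). The synthesis in \cite{BG} requires a Lipschitz minimizer and regular costs.
\end{itemize}

The condition is strictly weaker than both earlier hypotheses. It covers a beam with a point actuator and some age-structured models with controlled births, for which the operator in \eqref{eq:smoothing} is not even defined. It is not a restatement of the Cameron--Martin theorem either. For a string with white noise and a point actuator, every deterministic bounded control preserves the measure class of $X_t$, but some bounded adapted control does not.

The results have two limits. Our gradient is defined outside a set of zero potential and is only shown to be square integrable, whereas \eqref{eq:smoothing} gives a bounded gradient at every point. Also, the general necessity statement concerns laws at a fixed time. We prove necessity for the stationary problem only for the heat equation.

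\medskip

Several earlier ideas enter the proofs. Moving a drift forward in time, so that Girsanov's theorem applies to the final state, is the time-shifted Girsanov method of \cite{MS,MRS}, which gives sufficient conditions. We replace the explicit shift by a causal factorization of the kind studied in nest algebras \cite{Ar,KMT}. Weak uniqueness by perturbation of a resolvent goes back to \cite{SV}. In Hilbert spaces it is known under integrable smoothing rates \cite{CG}; for critical equations, where the regularity of the drift matters, see \cite{Pr,sharp}. We know of no earlier converse for general $(A,B,G)$. Our proof of it builds adapted controls from random phases, estimates their nonlinear effect by the contraction principle \cite{LT}, and ends with Maurey's change of density \cite{Ma}.

\medskip

The paper is organized in the following way.
\begin{itemize}
\item Section \ref{sec:setting} describes the control problem.
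\item Section \ref{sec:gram} introduces the Gramian condition and proves the characterization.
\item Section \ref{sec:hjb} constructs the gradient and solves the HJB equation.
\item Section \ref{sec:ver} contains the verification theorem and the synthesis.
\item Sections \ref{sec:wave}--\ref{sec:heat} treat wave and beam, age-structured, and heat equations.
\end{itemize}

\section{Abstract Setting of the Control Problem}\label{sec:setting}

The following assumption is in force throughout.

\begin{hypothesis}\label{hp:data}
\begin{itemize}
\item[(i)] $E$, $K$ and $\Xi$ are real separable Hilbert spaces, and $A$ generates a strongly continuous semigroup $S_t=e^{tA}$ on $E$.
\item[(ii)] $B\in\mathcal L(K,E)$, $G\in\mathcal L(\Xi,E)$, and $Q_t=\int_0^tS_sGG^*S_s^*\,ds$ is trace class for all $t>0$.
\end{itemize}
\end{hypothesis}

\begin{remark}
Unbounded control operators are included through the choice of $E$. In \cite{BG} the operator $B$ takes values in an extension $\overline H$ of the state space $H$. If $\overline H$ is a Hilbert space, one can take $E=\overline H$. In any case one can use the lifting $\Upsilon x=(Pe^{tA}x)_{t>0}$ of \cite{GM3,BG}, where $P$ is their selection operator. Under their assumptions $\Upsilon$ maps $\overline H$ continuously into a weighted space $E=L^2_\rho(0,\infty;H)$. The lifted state then solves \eqref{eq:state} with the left shift semigroup and the operators $\Upsilon B$, $\Upsilon G$. The lifted smoothing hypothesis is \eqref{eq:smoothing} for this system.
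\end{remark}

A \emph{control} is a progressively measurable $K$-valued process $u$ with $|u|\le L$ for some constant $L$. It may be defined on any filtered probability space that satisfies the usual conditions and carries a cylindrical Wiener process $W$ in $\Xi$. A control is \emph{strong} if it is defined on a fixed space with the augmented filtration of $W$. The state starting from $x\in E$ is
\begin{equation}\label{eq:mild}
X_t=Z_t+\int_0^tS_{t-s}Bu_s\,ds,\qquad Z_t=S_tx+\int_0^tS_{t-s}G\,dW_s .
\end{equation}
We write $X_t^{x,u}$ when needed. Both processes are mean square continuous, and we use progressively measurable versions. We put
\[
P_tf(x)=\E f(Z_t),\qquad R_\lambda f=\int_0^\infty e^{-\lambda t}P_tf\,dt,\qquad
q_z(\tau)=\la Q_\tau z,z\ra=\int_0^\tau|G^*S_s^*z|^2ds .
\]

\begin{hypothesis}\label{hp:cost}
The set $U\subseteq K$ is nonempty, closed and bounded. The costs $\ell_0:E\to\R$ and $\ell_1:U\to\R$ are bounded and Borel, and $\lambda>0$.
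\end{hypothesis}

The cost functional and the value function are
\[
J(x;u)=\E\int_0^\infty e^{-\lambda t}\big[\ell_0(X_t)+\ell_1(u_t)\big]dt,\qquad
V(x)=\inf\{J(x;u):u\text{ strong and $U$-valued}\}.
\]

\section{The Gramian Condition and Domination}\label{sec:gram}

\subsection{Statement and first criteria}

\begin{hypothesis}[Gramian condition]\label{hp:G}
There are $T>0$ and an integrable function $m:(0,T]\to(0,\infty)$ such that
\begin{equation}\label{eq:G}
\int_0^\tau|B^*S_s^*z|^2\,\frac{ds}{m(s)}\le q_z(\tau),\qquad z\in E,\quad 0<\tau\le T .
\end{equation}
\end{hypothesis}

Increasing $m$ preserves \eqref{eq:G}, so we assume $m\ge1$. We extend $m$ periodically. Applying \eqref{eq:G} to the vectors $S_{nT}^*z$ and adding shows that it then holds for all $\tau>0$. The number
\[
\widehat m(\lambda)=\int_0^\infty e^{-\lambda s}m(s)\,ds
\]
is finite for $\lambda>0$ and tends to $0$ as $\lambda\to\infty$.

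\begin{proposition}\label{pr:criteria}
Each of the following implies Hypothesis \ref{hp:G}.
\begin{itemize}
\item[(i)] $\Ima B\subseteq\Ima G$.
\item[(ii)] The operator $\Lambda(t)=Q_t^{-1/2}S_tB$ is defined on $K$ for $t\in(0,1]$, and $\int_0^1t\|\Lambda(t)\|^2dt<\infty$. This includes \eqref{eq:smoothing}.
\item[(iii)] For some $\alpha\in[0,1)$ and $C>0$, one has $\int_0^\tau|B^*S_s^*z|^2ds\le C\tau^{-\alpha}q_z(\tau)$ for all $z$ and all $\tau\le1$.
\end{itemize}
If $G$ has finite rank, Hypothesis \ref{hp:G} is equivalent to (i).
\end{proposition}

\begin{proof}
In case (i) we have $|B^*z|\le C|G^*z|$, so $m$ can be constant. In case (ii),
\[
|B^*S_s^*z|^2=|B^*S^*_{s/2}S^*_{s/2}z|^2\le\|\Lambda(s/2)\|^2\int_{s/2}^s|G^*S_r^*z|^2dr .
\]
By Fubini's theorem and $\log2<1$, the weight $m(s)=1+s\|\Lambda(s/2)\|^2$ works. In case (iii), the assumption applied to $S_r^*z$ gives
\[
\int_r^{2r}s^\alpha|B^*S_s^*z|^2ds\le2C\int_r^{2r}|G^*S_s^*z|^2ds .
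\]
Summing over $r=2^{-j}\tau$, $j\ge1$, gives \eqref{eq:G} with $m(s)=2Cs^{-\alpha}$.

Finally, \eqref{eq:G} implies $\int_0^\tau|B^*S_s^*z|\,ds\le Cq_z(\tau)^{1/2}$ for $\tau\le T$. If $z\in D(A^*)\cap\ker G^*$, then $q_z(\tau)=O(\tau^3)$, and hence $B^*z=0$. When $\ker G^*$ has finite codimension, such vectors are dense in it. Thus $\Ima B\subseteq(\ker G^*)^\perp=\Ima G$.
\end{proof}

Let $\calu_1$ be the set of strong controls with $|u|\le1$. The following is our main result.

\begin{theorem}\label{th:main}
Under Hypothesis \ref{hp:data} the following are equivalent.
\begin{itemize}
\item[(a)] Hypothesis \ref{hp:G} holds.
\item[(b)] For every $t>0$ there is $a_t<\infty$ with the following property. For every control with $|u|\le L$ there is a progressively measurable $\Xi$-valued process $\eta$ such that, almost surely,
\[
\int_0^tS_{t-s}Bu_s\,ds=\int_0^tS_{t-s}G\eta_s\,ds,\qquad\int_0^t|\eta_s|^2ds\le a_tL^2 .
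\]
\item[(c)] For every $t>0$ there is $a_t<\infty$ such that, for all $x$ and all controls with $|u|\le L$, the law of $X_t^{x,u}$ is equivalent to $\mathcal N(S_tx,Q_t)$, and
\begin{equation}\label{eq:K}
\E|g(X_t^{x,u})|\le\exp\Big(\frac{a_tL^2}{2(p-1)}\Big)\big(P_t|g|^p(x)\big)^{1/p}\qquad\text{for Borel $g$ and }1<p<\infty .
\end{equation}
\item[(d)] For some $t>0$ and $x\in E$, the value $\inf_{u\in\calu_1}\E\phi(X_t^{x,u})$ is sequentially continuous under bounded pointwise convergence of the Borel cost $\phi$.
\item[(e)] For some $t>0$ and $x\in E$, the laws of $X_t^{x,u}$, $u\in\calu_1$, are all absolutely continuous with respect to one probability measure.
\end{itemize}
Under (a) one can take $a_t=\int_0^tm(s)\,ds$.
\end{theorem}

\begin{remark}
The process $\eta$ in (b) depends on $t$. So, unlike the structure condition, (b) does not give a single change of measure for the whole path.
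\end{remark}

\subsection{Sufficiency}

We use Douglas' lemma \cite{Do}: if bounded Hilbert space operators satisfy $CC^*\le DD^*$, then $C=D\Gamma$ for some contraction $\Gamma$.

\begin{lemma}\label{lm:causal}
Assume Hypothesis \ref{hp:G} and fix $t>0$. For every control $u$ there is a progressively measurable $\eta$ that satisfies the identity in (b) and
\[
\int_0^t|\eta_s|^2ds\le\int_0^tm(t-s)|u_s|^2ds\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Define $\mathcal Bu=\int_0^tS_{t-s}Bu_s\,ds$ on $L^2((0,t),m(t-s)ds;K)$, and $\mathcal G\eta=\int_0^tS_{t-s}G\eta_s\,ds$ on $L^2(0,t;\Xi)$. Divide $(0,t)$ into $n$ equal consecutive intervals. Let $\mathcal B_i$, $\mathcal G_i$ be the restrictions to functions supported in the $i$-th one. By \eqref{eq:G},
\[
\Pi_i:=\sum_{l\ge i}(\mathcal G_l\mathcal G_l^*-\mathcal B_l\mathcal B_l^*)\ge0,\qquad\Pi_{n+1}=0 .
\]
Since $\Pi_i+\mathcal B_i\mathcal B_i^*=\Pi_{i+1}+\mathcal G_i\mathcal G_i^*$, Douglas' lemma gives contractions $(y_i,u_i)\mapsto(y_{i+1},\eta_i)$ with
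\[
\Pi_i^{1/2}y_i+\mathcal B_iu_i=\Pi_{i+1}^{1/2}y_{i+1}+\mathcal G_i\eta_i .
\]
Start from $y_1=0$ and sum over $i$. We obtain a linear contraction $\Gamma_n:u\mapsto\eta$ with $\mathcal G\Gamma_n=\mathcal B$, in which $\eta_i$ depends only on $u_1,\dots,u_i$.

Let $\Gamma$ be a weak operator limit point of $(\Gamma_{2^j})_j$. It is a contraction and $\mathcal G\Gamma=\mathcal B$. Moreover $1_{(0,r)}\Gamma1_{(r,t)}=0$ when $r/t$ is dyadic, and hence for all $r$. For a control $u$, the absolutely continuous process $\int_0^r(\Gamma u)_s\,ds$ is therefore adapted. Its left derivative, set to zero where it does not exist, is the required $\eta$.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(e)]
Lemma \ref{lm:causal} gives (b). Given (b), Girsanov's theorem provides an equivalent probability $\widetilde\PP$ under which $\widetilde W=W+\int_0^\cdot\eta_s\,ds$ is a cylindrical Wiener process on $[0,t]$. Under $\widetilde\PP$ the variable $X_t=S_tx+\int_0^tS_{t-s}G\,d\widetilde W_s$ has law $\mathcal N(S_tx,Q_t)$. The density
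\[
\frac{d\PP}{d\widetilde\PP}=\exp\Big(\int_0^t\la\eta_s,d\widetilde W_s\ra-\frac12\int_0^t|\eta_s|^2ds\Big)
\]
has norm at most $\exp(a_tL^2/(2(p-1)))$ in $L^{p/(p-1)}(\widetilde\PP)$. H\"older's inequality gives (c).

Statement (d) follows from \eqref{eq:K} and dominated convergence. Applied to $\phi_n=-1_{D_n}$ with $D_n\downarrow\emptyset$, it says that the laws are uniformly countably additive. A uniformly countably additive family of probabilities is absolutely continuous with respect to one finite measure \cite[Theorems IV.9.1 and IV.9.2]{DS}. This is (e).
\end{proof}

\subsection{Necessity}

We need two classical results.
\begin{itemize}
\item \emph{Contraction principle} \cite[Theorem 4.12]{LT}. Let $D\subset\R^n$ be bounded, let $\varphi_j:\R\to\R$ be $1$-Lipschitz with $\varphi_j(0)=0$, and let $\epsilon_j$ be independent symmetric signs. Then
\[
\E\sup_{r\in D}\Big|\sum_j\epsilon_j\varphi_j(r_j)\Big|\le2\,\E\sup_{r\in D}\Big|\sum_j\epsilon_jr_j\Big| .
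\]
\item \emph{Minimax theorem} \cite{Fan}. Let $\mathcal D$ be compact and convex and let $\mathcal C$ be convex. If a real function on $\mathcal D\times\mathcal C$ is convex and lower semicontinuous in the first variable and affine in the second, then $\min_{\mathcal D}\sup_{\mathcal C}=\sup_{\mathcal C}\min_{\mathcal D}$.
\end{itemize}

\begin{proof}[Proof of (e)$\Rightarrow$(a)]
Fix $t$, $x$ and a dominating probability $\mu$.

\smallskip\noindent\emph{Step 1: a uniform bound.}
Restricted to $[0,t]$, the set $\calu_1$ is closed in $L^2(\Omega\times[0,t];K)$. For an integer $M$, consider the set of $u\in\calu_1$ such that
\begin{equation}\label{eq:baire}
\E\phi(X_t^{x,u})\le\frac1{48}+M\int\phi\,d\mu\qquad\text{for all continuous }\phi:E\to[0,1].
\end{equation}
These sets are closed, because $u\mapsto X_t^{x,u}$ is continuous in mean square. They cover $\calu_1$, because each law has a $\mu$-integrable density. By Baire's theorem one of them contains a ball of $\calu_1$, with centre $u^0$ say. Hence there are $M$ and $T\in(0,t)$ such that \eqref{eq:baire} holds for every $u\in\calu_1$ that equals $u^0$ on $[0,t-T]$.

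\smallskip\noindent\emph{Step 2: random phases.}
Take $z_1,\dots,z_n\in E$ and $T\ge\tau_1\ge\dots\ge\tau_n>0$. Put
\[
\beta_j(s)=1_{\{s<\tau_j\}}B^*S_s^*z_j,\qquad\xi_j=\int_{t-\tau_j}^t\la G^*S_{t-r}^*z_j,dW_r\ra .
\]
Thus $\xi_j$ is centred Gaussian with variance $q_{z_j}(\tau_j)$. Let $\T=\R/2\pi\mathbb Z$, with its uniform probability. Let $k:(0,T)\times\T^n\to K$ be Borel with $|k|\le1$, and suppose that $k(s,\vartheta)$ depends only on those $\vartheta_j$ for which $s<\tau_j$. We claim that, if $\vartheta$ is uniform on $\T^n$ and independent of $W$, then
\begin{equation}\label{eq:phase}
\E\chi(\vartheta+\xi+\Delta)\le\frac1{48}+M\int_{\T^n}\chi,\qquad
\Delta_j:=\int_0^T\la\beta_j(s),k(s,\vartheta)\ra\,ds,
\end{equation}
for every continuous $\chi:\T^n\to[0,1]$.

To see this, fix $\theta\in\T^n$. Let $u=u^0$ up to time $t-T$, and afterwards define
\[
u_r=k(t-r,\vartheta),\qquad\vartheta_j=\theta_j+\la z_j,S_{\tau_j}X_{t-\tau_j}\ra .
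\]
This is a recursion, since $X_{t-\tau_j}$ involves only $\vartheta_1,\dots,\vartheta_{j-1}$. It defines an element of $\calu_1$, and by \eqref{eq:mild}
\[
\theta_j+\la z_j,X_t\ra=\vartheta_j+\xi_j+\Delta_j .
\]
For each realization of $W$, the difference $\vartheta_j-\theta_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. So $\theta\mapsto\vartheta$ preserves the uniform measure. If $\theta$ is uniform and independent of $W$, the same is therefore true of $\vartheta$. Apply \eqref{eq:baire} to $\phi(y)=\chi((\theta_j+\la z_j,y\ra)_j)$ and average over $\theta$. This proves \eqref{eq:phase}.

\smallskip\noindent\emph{Step 3: one vector.}
We show that there is $C_1$ such that
\begin{equation}\label{eq:one}
\int_0^\tau|B^*S_s^*z|\,ds\le C_1q_z(\tau)^{1/2},\qquad z\in E,\quad\tau\le T .
\end{equation}
We may scale $z$ so that the left side equals $\pi$. Use Step 2 with $n=1$, representing $\vartheta$ in $[-\pi,\pi)$, and with $k(s,\vartheta)=-(\vartheta/\pi)\beta_1(s)/|\beta_1(s)|$. Here and below $0/0=0$. Then $\Delta=-\vartheta$. Fix $\chi$ with $\chi(0)=1$ and $M\int\chi\le1/4$. By \eqref{eq:phase} we have $\E\chi(\xi_1)\le1/2$. So the variance of $\xi_1$ is at least a positive constant that depends only on $\chi$, and \eqref{eq:one} follows.

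\smallskip\noindent\emph{Step 4: many vectors.}
Suppose that $q_{z_j}(\tau_j)=1$ for all $j$, and let $c_j>0$ with $\sum_jc_j^2=1$. We show that
\begin{equation}\label{eq:many}
I:=\int_0^T\sigma(s)\,ds\le C_2,\qquad\sigma(s):=\Big(\sum_jc_j^2|\beta_j(s)|^2\Big)^{1/2},
\end{equation}
with $C_2$ independent of $n$ and of all these choices. We may assume $I>0$. Put
\[
\delta=\frac1{960(1+C_1)},\qquad\Phi(\theta)=\sum_jc_j\sin\theta_j,\qquad Y(s)=\sum_jc_j\cos\vartheta_j\,\beta_j(s),\qquad k=\frac Y{|Y|}.
\]
This $k$ has the dependence required in Step 2. Applied to the vectors $\delta z_j$, that step bounds $\E\chi(\Theta)$ by the right side of \eqref{eq:phase}, where $\Theta=\vartheta+\delta\xi+\delta\Delta$. We decompose
\begin{equation}\label{eq:dec}
\Phi(\Theta)=\Phi(\vartheta+\delta\xi)+\delta\int_0^T|Y(s)|\,ds+\sum_jc_j\psi_j(\Delta_j),
\end{equation}
where
\[
\psi_j(r)=\sin(\vartheta_j+\delta\xi_j+\delta r)-\sin(\vartheta_j+\delta\xi_j)-\delta r\cos\vartheta_j .
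\]

The vector $\vartheta+\delta\xi$ is uniform and $\int\Phi^2=1/2$. So the first term of \eqref{eq:dec} exceeds $5$ in modulus with probability at most $1/50$.

For the second term, independence gives $\E|Y|^2=\sigma^2/2$ and $\E|Y|^4\le3\sigma^4/4$. By H\"older's inequality $\E|Y|\ge\sigma/\sqrt6$. Thus $\int|Y|$ has mean at least $I/\sqrt6$ and $L^2$ norm at most $I/\sqrt2$. The Paley--Zygmund inequality yields
\[
\PP\Big(\int_0^T|Y(s)|\,ds\ge I/5\Big)\ge\frac1{12}.
\]

For the third term, let $D$ be the deterministic set of all vectors $(\int_0^T\la\beta_j,h\ra ds)_j$, where $h:(0,T)\to K$ is Borel and $|h|\le1$. Then $\Delta\in D$, and $D\subseteq[-C_1,C_1]^n$ by \eqref{eq:one}. On $[-C_1,C_1]$ we have $|\psi_j'|\le\delta^2\kappa_j$ with $\kappa_j=|\xi_j|+C_1$, and $\psi_j(0)=0$. Replacing $\vartheta_j$ by $\vartheta_j+\pi$ changes the sign of $\psi_j$ and preserves the law of $(\vartheta,\xi)$. We may therefore insert independent signs and apply the contraction principle conditionally on $(\vartheta,\xi)$:
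\begin{align*}
\E\sup_{r\in D}\Big|\sum_jc_j\psi_j(r_j)\Big|
&\le2\delta^2\,\E\sup_{r\in D}\Big|\sum_j\epsilon_jc_j\kappa_jr_j\Big|\\
&=2\delta^2\,\E\int_0^T\Big|\sum_j\epsilon_jc_j\kappa_j\beta_j(s)\Big|\,ds\le2\delta^2(1+C_1)I .
\end{align*}
So the third term exceeds $\delta I/10$ in modulus with probability at most $1/48$.

Put $r_0=\delta I/10-5$. The three estimates give
\[
\PP(\Phi(\Theta)\ge r_0)\ge\frac1{12}-\frac1{48}-\frac1{50}>\frac1{24}.
\]
If $r_0>0$, use \eqref{eq:phase} with $\chi=\min(1,\Phi^2/r_0^2)$. It gives $1/24\le1/48+M/(2r_0^2)$. In all cases $r_0\le\sqrt{24M}$, which proves \eqref{eq:many}.

\smallskip\noindent\emph{Step 5: the weight.}
Let $\mathcal C$ be the convex hull of the functions $1_{\{s<\tau\}}|B^*S_s^*z|^2$ with $\tau\le T$ and $q_z(\tau)=1$. If there are none, \eqref{eq:one} gives $B=0$ and we are done. By Step 4, $\int_0^T\sqrt\phi\le C_2$ for all $\phi\in\mathcal C$. The set
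\[
\mathcal D=\Big\{\rho\in L^2(0,T):\rho\ge1,\ \int_0^T\rho^2\le T+C_2\Big\}
\]
is convex and weakly compact. The function $\int_0^T\phi\rho^{-2}$ is affine in $\phi$. It is convex and norm continuous in $\rho$, hence weakly lower semicontinuous. For each $\phi$, the choice $\rho^2=1+\sqrt\phi$ makes it at most $C_2$. By the minimax theorem a single $\rho\in\mathcal D$ does so for all $\phi\in\mathcal C$.

By homogeneity, \eqref{eq:G} holds with $m=C_2\rho^2$ whenever $q_z(\tau)>0$. When $q_z(\tau)=0$ it follows from \eqref{eq:one}.
\end{proof}

\section{Solving the Stationary HJB Equation}\label{sec:hjb}

Under Hypothesis \ref{hp:G} the function $P_tf$ need not be differentiable along $B$ when $f$ is Borel. We show that $R_\lambda f$ nevertheless has a derivative, and that it obeys an estimate suited to a fixed point argument.

\subsection{The $B$-gradient}

Call a Borel set $N$ \emph{negligible} if $R_11_N=0$ on all of $E$. Let $\calm$ be the space of real Borel functions, modulo negligible sets, with
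\[
\|f\|_\lambda^2:=\sup_{x\in E}R_\lambda|f|^2(x)<\infty .
\]
Define $\calm(K)$ in the same way for $K$-valued functions. By the resolvent identity these norms are equivalent for different $\lambda>0$. Both spaces are complete, since a series with summable norms converges absolutely outside a negligible set. For $f\in\calm$ the function $R_\lambda f$ is defined everywhere and is bounded.

For $k\in K$, let $P_t^k$ be the transition semigroup of \eqref{eq:state} with the constant control $k$.

\begin{definition}\label{df:grad}
A bounded Borel function $v$ has \emph{$B$-gradient} $\nabla^Bv=w$, where $w:E\to K$ is Borel, if for every $k\in K$
\[
\lim_{h\downarrow0}\frac{P_h^kv-P_hv}h=\la k,w\ra\qquad\text{outside a negligible set.}
\]
\end{definition}

The $B$-gradient is linear in $v$ and unique up to a negligible set. For $v\in C_b^1(E)$ it equals $B^*\nabla v$.

\begin{proposition}\label{pr:grad}
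Assume Hypothesis \ref{hp:G}. Let $\lambda>0$, $f\in\calm$ and $v=R_\lambda f$. Then $v$ has a $B$-gradient $w$, and
\begin{equation}\label{eq:L2}
R_\lambda|w|^2(x)\le\widehat m(\lambda)\,R_\lambda f^2(x),\qquad x\in E .
\end{equation}
Moreover, for every initial state and every control,
\begin{equation}\label{eq:dynkin}
e^{-\lambda t}v(X_t)+\int_0^te^{-\lambda s}\big[f(X_s)-\la u_s,w(X_s)\ra\big]ds\qquad\text{is a martingale.}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: trigonometric polynomials.}
Let $\mathcal T$ be the linear span of the functions $\cos\la z,\cdot\ra$ and $\sin\la z,\cdot\ra$, $z\in E$. We have
\[
P_te^{i\la z,\cdot\ra}=e^{i\la S_t^*z,\cdot\ra-q_z(t)/2}.
\]
Since $e^{-q_z}$ is nonincreasing, \eqref{eq:G} implies
\[
\int_0^\infty e^{-q_z(t)}|B^*S_t^*z|^2\frac{dt}{m(t)}\le\int_0^\infty e^{-q_z(t)}q_z'(t)\,dt\le1 .
\]
By the Cauchy--Schwarz inequality, $e^{-\lambda t}\|B^*\nabla P_tf\|_\infty$ is integrable for $f\in\mathcal T$. For such $f$ put $w=\int_0^\infty e^{-\lambda t}B^*\nabla P_tf\,dt$.

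It\^o's formula for the real semimartingales $s\mapsto\la S_{r-s}^*z,X_s\ra$ gives
\begin{equation}\label{eq:ito}
d\big(P_{r-s}f(X_s)\big)=\la\nabla P_{r-s}f(X_s),\,Bu_s\,ds+G\,dW_s\ra,\qquad 0\le s\le r .
\end{equation}
Integrate over $s\in[0,t\wedge r]$ and then against $e^{-\lambda r}dr$. This proves \eqref{eq:dynkin} for $f\in\mathcal T$.

Next fix $t$ and $x$, and put $\zeta_s=\nabla P_{t-s}f(Z_s)=S_{t-s}^*\E[\nabla f(Z_t)\mid\mathcal F_s]$. By \eqref{eq:ito} with zero control, $\E\int_0^t|G^*\zeta_s|^2ds\le P_tf^2(x)$. Apply Lemma \ref{lm:causal} to the bounded process $u_s=B^*\zeta_s/m(t-s)$. Then
\begin{align*}
\mathcal E:=\E\int_0^t\frac{|B^*\zeta_s|^2}{m(t-s)}\,ds
&=\E\Big\la\nabla f(Z_t),\int_0^tS_{t-s}Bu_s\,ds\Big\ra\\
&=\E\int_0^t\la G^*\zeta_s,\eta_s\ra\,ds\le\big(P_tf^2(x)\big)^{1/2}\mathcal E^{1/2}.
\end{align*}
Hence $\mathcal E\le P_tf^2(x)$. On the other hand,
\[
|w|^2\le\widehat m(\lambda)\int_0^\infty e^{-\lambda r}|B^*\nabla P_rf|^2\,\frac{dr}{m(r)} .
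\]
Apply $R_\lambda=\int e^{-\lambda s}P_s\,ds$ and substitute $t=s+r$. This gives \eqref{eq:L2} for $f\in\mathcal T$.

\smallskip\noindent\emph{Step 2: a fixed initial state.}
Let $f\in\calm$, fix $x$, and let $\nu_x$ be the finite measure $g\mapsto R_\lambda g(x)$. Finite measures on $E$ are determined by their Fourier transforms, so $\mathcal T$ is dense in $L^2(\nu_x)$. Choose $f_n\in\mathcal T$ with $\sum_n\|f_n-f\|_{L^2(\nu_x)}^2<\infty$. By Step 1, the corresponding $w_n$ converge in $L^2(\nu_x;K)$ to a Borel function $w^x$. Its class depends only on $f$ and $x$, and it satisfies \eqref{eq:L2} at $x$.

We have $|R_\lambda g|^2\le\lambda^{-1}R_\lambda g^2$ and $P_tR_\lambda g^2\le e^{\lambda t}R_\lambda g^2$. So \eqref{eq:K} gives, for a state starting from $x$,
\begin{equation}\label{eq:K2}
\E|R_\lambda g(X_t)|+\E\int_0^t|g(X_s)|\,ds\le C(t,L,\lambda)\,\|g\|_{L^2(\nu_x)} .
\end{equation}
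The martingales \eqref{eq:dynkin} for $f_n$ therefore converge in $L^1$ at each time. Thus \eqref{eq:dynkin} holds for $f$ and $w^x$ when the initial state is $x$.

The function $g=\sum_n(|f_n-f|^2+|w_n-w^x|^2)$ satisfies $R_{\lambda+1}R_\lambda g(x)\le R_\lambda g(x)<\infty$. Hence $R_\lambda g(y)<\infty$ for $\nu_x$-almost every $y$. For these $y$ we have $f_n\to f$ and $w_n\to w^x$ in $L^2(\nu_y)$. Consequently
\begin{equation}\label{eq:consistent}
w^y=w^x\quad\nu_y\text{-a.e.},\qquad\text{for $\nu_x$-almost every }y .
\end{equation}

\smallskip\noindent\emph{Step 3: one gradient for all initial states.}
Put $\mathcal I_h^kg=h^{-1}\int_0^he^{-\lambda t}P_t^kg\,dt$. We claim that $\mathcal I_h^kg\to g$ $\nu_x$-a.e.\ as $h\downarrow0$, for every $g\in L^2(\nu_x)$. This is clear for bounded continuous $g$. So it suffices to bound the maximal operator in $L^2(\nu_x)$. Let
\[
g^*(s)=\sup_{h\le1}\frac1h\int_s^{s+h}|g(Z_r)|^{3/2}dr .
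\]
By \eqref{eq:K} with $p=3/2$, Jensen's inequality and the Markov property,
\[
\sup_{h\le1}|\mathcal I_h^kg(Z_s)|^2\le C\,\E\big[g^*(s)^{4/3}\mid\mathcal F_s\big].
\]
The Hardy--Littlewood inequality in $L^{4/3}$, used on each interval $[n,n+2]$, gives
\[
\E\int_0^\infty e^{-\lambda s}g^*(s)^{4/3}ds\le C\|g\|^2_{L^2(\nu_x)} .
\]
This proves the claim.

Now use Step 2 at the initial state $y$, with the constant controls $k$ and $0$:
\[
e^{-\lambda h}\,\frac{P_h^kv(y)-P_hv(y)}h=\mathcal I_h^k\big[\la k,w^y\ra-f\big](y)+\mathcal I_h^0f(y).
\]
In particular the quotient is continuous in $h>0$, so its set of convergence is Borel. By \eqref{eq:consistent}, \eqref{eq:K2} and the claim, it tends to $\la k,w^x(y)\ra$ for $\nu_x$-almost every $y$.

Fix an orthonormal basis of $K$. Define $w(y)$ to be the vector whose coordinates are these limits, when they exist and are square summable, and put $w(y)=0$ otherwise. This definition does not involve $x$, and $w=w^x$ $\nu_x$-a.e.\ for every $x$. Hence $w=\nabla^Bv$, and \eqref{eq:L2} and \eqref{eq:dynkin} hold.
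\end{proof}

\begin{remark}
Suppose that \eqref{eq:smoothing} holds and that $f$ is bounded. Then $w$ agrees, outside a negligible set, with the pointwise $B$-derivative used in \cite{BG,BF}. Indeed the two agree for $f\in\mathcal T$, and the equality passes to bounded pointwise limits.
\end{remark}

\subsection{Existence and uniqueness of mild solutions}

We first record a consequence of \eqref{eq:K}. Fix $t$, $x$ and $L$. Suppose that the random variables $\xi_n$ and $\xi_n'$ satisfy \eqref{eq:K} with $p=2$ in place of $X_t^{x,u}$, and that $\xi_n-\xi_n'\to0$ in probability. Then
\begin{equation}\label{eq:lusin}
\E|g(\xi_n)-g(\xi_n')|\to0\qquad\text{for every bounded Borel $g$ with values in $\R$ or $K$.}
\end{equation}
To see this, approximate $g$ in $L^2(\mathcal N(S_tx,Q_t))$ by bounded Lipschitz functions.

Given a bounded Borel map $b:E\to K$, a point $x$ and $\delta\in(0,1]$, define a strong control by recursion on intervals of length $\delta$:
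\begin{equation}\label{eq:delay}
u_t^\delta=b(\widetilde X_t^\delta),\qquad\widetilde X_t^\delta=Z_t+\int_0^{(t-\delta)^+}S_{t-s}Bu_s^\delta\,ds .
\end{equation}
Let $X^\delta$ be its state. For each $t$, the variable $\widetilde X_t^\delta$ is the state at time $t$ for the control $u^\delta1_{[0,t-\delta]}$, and $|X_t^\delta-\widetilde X_t^\delta|\le C\delta$. So \eqref{eq:lusin} applies to this pair as $\delta\to0$.

\begin{lemma}\label{lm:max}
Assume Hypothesis \ref{hp:G}. Let $f\in\calm$ and $v=R_\lambda f$, and let $b:E\to K$ be bounded and Borel. If $g=f-\la b,\nabla^Bv\ra$ is bounded, then
\[
v(x)=\lim_{\delta\to0}\E\int_0^\infty e^{-\lambda s}g(X_s^\delta)\,ds .
\]
In particular $\lambda\|v\|_\infty\le\|g\|_\infty$.
\end{lemma}

\begin{proof}
Write $w=\nabla^Bv$. By \eqref{eq:dynkin},
\[
v(x)-\E\int_0^te^{-\lambda s}g(X^\delta_s)\,ds=e^{-\lambda t}\E v(X^\delta_t)+\E\int_0^te^{-\lambda s}\la b(X^\delta_s)-b(\widetilde X^\delta_s),w(X^\delta_s)\ra\,ds .
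\]
By \eqref{eq:K2} the last term is bounded in modulus by
\[
n\int_0^t\E|b(X^\delta_s)-b(\widetilde X^\delta_s)|\,ds+C\big\|w1_{\{|w|>n\}}\big\|_{L^2(\nu_x)},
\]
with $C$ independent of $\delta$ and $n$. Let $\delta\to0$ using \eqref{eq:lusin}, then $n\to\infty$, and then $t\to\infty$.
\end{proof}

Let $F:E\times K\to\R$ be Borel, with
\begin{equation}\label{eq:F}
\sup_x|F(x,0)|<\infty,\qquad|F(x,p)-F(x,p')|\le L|p-p'| .
\end{equation}
Writing $\mathcal A$ for the formal generator of $P_t$, we consider the equation
\begin{equation}\label{eq:HJB}
\lambda v=\mathcal Av+F(x,\nabla^Bv).
\end{equation}

\begin{definition}
A \emph{mild solution} of \eqref{eq:HJB} is a bounded Borel function $v$ that has a $B$-gradient in $\calm(K)$ and satisfies $v=R_\lambda[F(\cdot,\nabla^Bv)]$ at every point of $E$.
\end{definition}

\begin{theorem}\label{th:hjb}
Assume Hypothesis \ref{hp:G} and \eqref{eq:F}. For every $\lambda>0$, equation \eqref{eq:HJB} has exactly one mild solution.
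\end{theorem}

\begin{proof}
Let $v_1,v_2$ be mild solutions for $F+g_1$ and $F+g_2$, where $g_1,g_2$ are bounded Borel functions. Put $w_i=\nabla^Bv_i$ and
\[
b=\big(F(\cdot,w_1)-F(\cdot,w_2)\big)\frac{w_1-w_2}{|w_1-w_2|^2}.
\]
Then $|b|\le L$ and $v_1-v_2=R_\lambda[g_1-g_2+\la b,w_1-w_2\ra]$. Lemma \ref{lm:max} gives
\begin{equation}\label{eq:comp}
\lambda\|v_1-v_2\|_\infty\le\|g_1-g_2\|_\infty .
\end{equation}
This proves uniqueness.

Choose $\mu>\lambda$ with $L^2\widehat m(\mu)<1$, and let $\phi$ be bounded and Borel. By \eqref{eq:L2}, the map
\[
w\mapsto\nabla^BR_\mu\big[F(\cdot,w)+(\mu-\lambda)\phi\big]
\]
is a strict contraction of $(\calm(K),\|\cdot\|_\mu)$. Its fixed point gives a mild solution $v_\phi$ for the discount $\mu$ and the function $F+(\mu-\lambda)\phi$. By \eqref{eq:comp} at the discount $\mu$, the map $\phi\mapsto v_\phi$ contracts the supremum norm by the factor $1-\lambda/\mu$.

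Let $v$ be its fixed point and put $f=F(\cdot,\nabla^Bv)$. Then $v=R_\mu f+(\mu-\lambda)R_\mu v$. This linear equation has only one bounded solution, and $R_\lambda f$ solves it by the resolvent identity. Hence $v=R_\lambda f$.
\end{proof}

\section{Verification and Optimal Feedbacks}\label{sec:ver}

\subsection{Identification of the value function}

Define
\[
H_{CV}(p;u)=\la p,u\ra+\ell_1(u),\qquad H_{min}(p)=\inf_{u\in U}H_{CV}(p;u).
\]
Under Hypothesis \ref{hp:cost}, the function $F(x,p)=\ell_0(x)+H_{min}(p)$ satisfies \eqref{eq:F}.

\begin{theorem}\label{th:ver}
Assume Hypotheses \ref{hp:cost} and \ref{hp:G}. Let $v$ be the mild solution for this $F$, and let $w=\nabla^Bv$. For every $x$ and every $U$-valued control, strong or not,
\begin{equation}\label{eq:fund}
J(x;u)=v(x)+\E\int_0^\infty e^{-\lambda t}\big[H_{CV}(w(X_t);u_t)-H_{min}(w(X_t))\big]dt .
\end{equation}
Moreover $v=V$ on $E$.
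\end{theorem}

\begin{proof}
Take expectations in \eqref{eq:dynkin} with $f=\ell_0+H_{min}(w)$, and let $t\to\infty$. The functions $v,\ell_0,\ell_1$ are bounded and the integrand in \eqref{eq:fund} is nonnegative. This gives \eqref{eq:fund}, and hence $v\le V$.

The functions $H_{CV}(\cdot;u)$ and $H_{min}$ have a common Lipschitz constant, and $K$ is separable. So for $\varepsilon>0$ there is a countably valued Borel map $\psi_\varepsilon:K\to U$ with $H_{CV}(p;\psi_\varepsilon(p))\le H_{min}(p)+\varepsilon$. Put $b=\psi_\varepsilon(w)$. Then $g=f-\la b,w\ra$ satisfies
\[
\ell_0+\ell_1(b)-\varepsilon\le g\le\ell_0+\ell_1(b).
\]
The controls \eqref{eq:delay} are strong and $U$-valued. By Lemma \ref{lm:max}, and by \eqref{eq:lusin} applied to $\ell_1\circ b$, we get $\limsup_{\delta\to0}J(x;u^\delta)\le v(x)+\varepsilon/\lambda$. Hence $V\le v$.
\end{proof}

\subsection{The closed loop equation}

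For a bounded Borel map $b:E\to K$ consider
\begin{equation}\label{eq:loop}
dX_t=\big(AX_t+Bb(X_t)\big)dt+G\,dW_t,\qquad X_0=x .
\end{equation}
A \emph{weak solution} is the state of a control that satisfies $u_t=b(X_t)$ for $dt\otimes\PP$-almost every $(t,\omega)$. Uniqueness in law refers to finite-dimensional distributions.

\begin{theorem}\label{th:loop}
Assume Hypothesis \ref{hp:G}.
\begin{itemize}
\item[(i)] For every bounded Borel $b$ and every $x$, equation \eqref{eq:loop} has a weak solution, and it is unique in law.
\item[(ii)] Assume also Hypothesis \ref{hp:cost}, and let $\psi:K\to U$ be Borel with $H_{CV}(p;\psi(p))=H_{min}(p)$ for all $p$. Then the feedback $b=\psi(\nabla^BV)$ attains the cost $V(x)$ from every $x$. If the minimizer is unique for every $p$, the optimal state is unique in law.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $g$ be bounded and continuous and let $\mu>0$. Let $v$ be the mild solution for the discount $\mu$ and $F(x,p)=g(x)+\la b(x),p\ra$. For any weak solution, \eqref{eq:dynkin} gives
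\[
\int_0^\infty e^{-\mu t}\,\E\big[\xi\,g(X_{s+t})\big]dt=\E\big[\xi\,v(X_s)\big]
\]
for every bounded $\mathcal F_s$-measurable $\xi$. The expectation on the left is continuous in $t$. By uniqueness of Laplace transforms, the law of $(X_{s_1},\dots,X_{s_n})$ with $s_1<\dots<s_n$ determines that of $(X_{s_1},\dots,X_{s_n},X_{s_n+t})$. Induction from $X_0=x$ proves uniqueness.

\smallskip\noindent\emph{Existence.} Let $X^n$ be the state of \eqref{eq:delay} with $\delta=1/n$, and put $Y^n=X^n-Z$. Then
\begin{equation}\label{eq:Y}
|Y^n_t-S_{t-r}Y^n_r|\le C(t-r)\quad(0\le t-r\le1),\qquad
\E\Big|Y_t^n-\int_0^tS_{t-s}Bb(X^n_s)\,ds\Big|\to0 ,
\end{equation}
where the limit follows from \eqref{eq:lusin}. By \eqref{eq:K}, the laws of $X^n_t$, and hence those of $Y_t^n$, are tight for each $t$.

Regard $W$ as a sequence of real Brownian motions. By the theorems of Prokhorov and Skorokhod, along a subsequence there are copies $(W^n,(Y^n_r)_{r\in\mathbb Q_+})$ that converge almost surely to some $(W,(Y_r)_{r\in\mathbb Q_+})$. By \eqref{eq:Y}, $Y_t^n$ is the limit of $S_{t-r}Y_r^n$ as $r\uparrow t$ through the rationals, uniformly in $n$. So $Y_t^n$ converges for every real $t$, to a limit $Y_t$ given by the same formula.

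Independence passes to the limit, so $W$ is a cylindrical Wiener process for the augmented filtration of $(W,Y)$. The variable $Z_t$ is a measurable function of the Wiener process, and all the $W^n$ have the same law. By Lusin's theorem the copies $Z_t^n$ converge to $Z_t$ in probability. Therefore $X_t^n\to X_t:=Z_t+Y_t$ in probability.

Estimate \eqref{eq:K} passes to $X_t$, first for bounded continuous $g$ and then for Borel $g$. By \eqref{eq:lusin}, $b(X^n_s)\to b(X_s)$ in $L^1$ for every $s$. Now \eqref{eq:Y} gives $Y_t=\int_0^tS_{t-s}Bb(X_s)\,ds$, so $X$ is a weak solution.

\smallskip\noindent\emph{Optimality.} For $b=\psi(\nabla^BV)$ the integrand in \eqref{eq:fund} vanishes, so the cost is $V(x)$. Conversely, the integrand vanishes almost everywhere for every optimal control. If the minimizer is unique, every optimal state therefore solves \eqref{eq:loop} with this $b$.
\end{proof}

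\begin{remark}
A Borel minimizer exists, for instance, when $U$ is compact and $\ell_1$ is lower semicontinuous. This includes bang-bang feedbacks. We do not claim that the optimal control is strong.
\end{remark}

\section{Example 1: Wave and Beam Equations with a Point Actuator}\label{sec:wave}

Let $\Delta$ be the Dirichlet Laplacian on $(0,\pi)$, let $p\ge1$, and let $\dot W$ be space-time white noise. Consider
\[
\partial_{tt}y+(-\Delta)^py=u(t)\,\mathfrak b+\dot W ,
\]
where $u$ is scalar and the distribution $\mathfrak b$ has bounded sine coefficients $b_n$. The case $p=1$ is the string and $p=2$ is the hinged beam. Put $\omega_n=n^p$ and $x_n=(\omega_ny_n,\partial_ty_n)\in\R^2$. Hypothesis \ref{hp:data} holds in $E=\{x:\sum n^{-2}|x_n|^2<\infty\}$, and $S_t$ rotates each $x_n$.

Both $\Ima G$ and $\Ima Q_t^{1/2}$ lie in $\ell^2$. If $\sum b_n^2=\infty$, then $S_tB\notin\ell^2$ for all $t\ge0$. In that case the structure condition and \eqref{eq:smoothing} both fail, and they still fail after any injective lifting.

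\begin{proposition}\label{pr:wave}
\begin{itemize}
\item[(i)] If $|b_n|\le Cn^{-a}$ with $0\le a<1/2$ and $2a+p>1$, then Hypothesis \ref{hp:G} holds.
\item[(ii)] If $\sum b_n^2/\omega_n=\infty$, it fails.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to test on vectors $z$ with finitely many nonzero modes. For these,
\[
B^*S_s^*z=\sum_nb_nz_n(s),\qquad|G^*S_s^*z|^2=\sum_nz_n(s)^2,\qquad z_n(s)=\operatorname{Re}(c_ne^{i\omega_ns}),
\]
with arbitrary complex $c_n$.

(i) Let $\tau\le1$ and $\alpha=(1-2a)/p$. An interval of length $1/\tau$ contains at most $1+\tau^{-1/p}$ of the $\omega_n$. The sum of the corresponding $b_n^2$ is therefore at most $C\tau^{-\alpha}$. For the modes with $\tau\omega_n<2$, the Cauchy--Schwarz inequality gives $|\sum b_nz_n(s)|^2\le C\tau^{-\alpha}\sum z_n(s)^2$.

For the other modes, $\int_0^\tau z_n^2\ge\tau|c_n|^2/4$. Bounding $1_{[0,\tau]}(s)$ by $e^{1-s^2/\tau^2}$, we get for their sum
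\begin{align*}
\int_0^\tau\Big|\sum_nb_nc_ne^{i\omega_ns}\Big|^2ds
&\le C\tau\sum_{n,l}|b_lc_n|\,|b_nc_l|\,e^{-\tau^2(\omega_n-\omega_l)^2/4}\\
&\le C\tau\sum_n|c_n|^2\sum_lb_l^2e^{-\tau^2(\omega_n-\omega_l)^2/4}\le C\tau^{1-\alpha}\sum_n|c_n|^2 .
\end{align*}
Together these bounds give
\begin{equation}\label{eq:wave}
\int_0^\tau|B^*S_s^*z|^2ds\le C\tau^{-\alpha}q_z(\tau).
\end{equation}
Since $2a+p>1$ means $\alpha<1$, Proposition \ref{pr:criteria}(iii) applies.

(ii) Assume \eqref{eq:G}. Take $c_n=b_n$ when $\tau\omega_n\le1$ and $c_n=0$ otherwise, and put $d(\tau)=\sum c_n^2$. Then $B^*S_s^*z\ge d(\tau)/2$ on $[0,\tau]$, and $q_z(\tau)\le\tau d(\tau)$. By \eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
\tau d(\tau)\le16\int_{\tau/2}^\tau m(s)\,ds .
\]
Summing over $\tau=2^{-j}$, $j\ge0$, gives $\sum b_n^2/\omega_n\le16\int_0^1m<\infty$.
\end{proof}

A point actuator at $\xi_0\in(0,\pi)$ has $b_n=\sqrt{2/\pi}\,\sin n\xi_0$, so $\sum b_n^2/n=\infty$. \emph{The Gramian condition then holds exactly when $p>1$.} In particular Theorems \ref{th:hjb}, \ref{th:ver} and \ref{th:loop} apply to the beam.

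\begin{remark}
For the string with a point actuator, \eqref{eq:wave} still holds with $\alpha=1$. By Douglas' lemma and the Cameron--Martin theorem, every deterministic bounded control preserves the measure class of $X_t$. Yet by Theorem \ref{th:main}, for each $t$ and $x$ some $u\in\calu_1$ gives a law that is not absolutely continuous with respect to the uncontrolled one.
\end{remark}

\section{Example 2: Age-Structured Equation with Controlled Births}\label{sec:age}

Age-structured equations are listed in \cite{BG} as a direction for future work. For ages $a\in(0,1)$ and $\sigma\in L^2(0,1)$, consider
\[
\partial_ty+\partial_ay=\sigma(a)\dot W,\qquad y(t,0)=u(t).
\]
Let $E$ be the dual of $\{z\in H^1(0,1):z(1)=0\}$, and use these functions, extended by zero beyond $1$, as test vectors. Then $S_s^*z=z(\cdot+s)$, $B^*z=z(0)$, and $G^*z=\sigma z$. The operator $G$ is Hilbert--Schmidt, so Hypothesis \ref{hp:data} holds.

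For $t<1$ the vector $S_tB$ is the Dirac mass at $t$, while $\Ima G$ and $\Ima Q_t^{1/2}$ consist of functions. So the structure condition and \eqref{eq:smoothing} fail for every $\sigma$.

\begin{proposition}
Let $\Sigma(a)=\int_0^a\sigma^2$. Hypothesis \ref{hp:G} holds if and only if $1/\Sigma$ is integrable near $0$.
\end{proposition}

\begin{proof}
For $\tau\le1$, inequality \eqref{eq:G} reads
\[
\int_0^\tau\frac{z(a)^2}{m(a)}\,da\le\int_0^1z(a)^2\big[\Sigma(a)-\Sigma((a-\tau)^+)\big]da .
\]
It holds with $m=1/\Sigma$. Conversely, testing it on $z\in C_c^\infty(0,\tau)$ gives $m\ge1/\Sigma$ almost everywhere on $(0,\tau)$.
\end{proof}

Thus the theory applies to $\sigma(a)=a^{-\varepsilon}$ for every $\varepsilon\in(0,1/2)$. For constant $\sigma$ the controlled laws are not dominated.

\section{Example 3: Heat Equation with Point or Boundary Control}\label{sec:heat}

In sine coordinates, the heat equation on $(0,\pi)$ with white noise and scalar control is
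\[
dx_n=(-n^2x_n+b_nu)\,dt+dW_n .
\]
We assume that $b_n$ grows at most polynomially, and take $E=\{x:\sum n^{-2k}x_n^2<\infty\}$ with $k$ large. Point control has bounded $b_n$. Dirichlet control at $0$ has $b_n=\sqrt{2/\pi}\,n$.

\begin{proposition}\label{pr:heat}
Fix $\lambda>0$, $U=[-1,1]$ and $\ell_1=0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum b_n^2/n^2<\infty$.
\item[(ii)] Hypothesis \ref{hp:G} holds.
\item[(iii)] Uniqueness in law holds for \eqref{eq:loop}, for every bounded Borel feedback.
\item[(iv)] For every bounded Borel $\ell_0$, the value function is the unique mild solution of the HJB equation.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (i) and put $m(s)=2\sum b_n^2e^{-n^2s}$, which is integrable. We have
\[
\Big|\sum_nb_nz_ne^{-n^2s}\Big|^2\le\frac{m(s)}2\sum_nz_n^2e^{-n^2s},\qquad
\int_0^\tau e^{-n^2s}ds\le2\int_0^\tau e^{-2n^2s}ds .
\]
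This gives (ii). Statements (iii) and (iv) then follow from Theorems \ref{th:hjb}, \ref{th:ver} and \ref{th:loop}.

Suppose that (i) fails. Put $s_N=\sum_{n\le N}b_n^2/n^2$ and $\varphi_N(x)=s_N^{-1}\sum_{n\le N}b_nx_n$. Take any initial state, any constant control $c$ and any $t>0$. The mean of $\varphi_N(X_t)$ tends to $c$, and its variance is at most $1/(2s_N)$. Choose $N_j$ with $\sum_j1/s_{N_j}<\infty$. Then $\varphi_{N_j}(X_t)\to c$ almost surely.

The set $D=\{x:\varphi_{N_j}(x)\to1\}$ is therefore negligible, while $X_t\in D$ almost surely under the control $c=1$. Both $c=0$ and $c=1$ solve \eqref{eq:loop} with the feedback $1_D$, so (iii) fails. For $\ell_0=-1_D$ the zero function is a mild solution, whereas $V=-1/\lambda$. So (iv) fails.
\end{proof}

\begin{remark}
Dirichlet control violates (i). Let $P$ be the projection on a smooth vector with no vanishing sine coefficient. The associated lifting is injective, by uniqueness of the coefficients of a Dirichlet series. Different constant controls then give mutually singular lifted laws. By Proposition \ref{pr:criteria}(ii) and Theorem \ref{th:main}, the lifted smoothing hypothesis cannot hold for this $P$. Its verification in \cite[Section 7]{BG} interchanges $P$ with the semigroup, and so requires that they commute. Proposition \ref{pr:heat} concerns Borel costs, and does not exclude regular solutions for more regular ones.
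\end{remark}

\end{document}
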